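\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[most]{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}

\title{Flow Matching Is Never Straight:\\ Dimension-Free Lower Bounds from the Training Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the flow matching ODE with a Gaussian source and independent coupling is bent by an amount that its training loss determines up to universal constants. For every target with finite second moment, in every dimension, the non-straightness $S$ of the trajectories and the minimal loss $V$ satisfy $0.213\,V\le S\le V$. The upper constant is optimal, and the lower one cannot be raised above $4/\pi-1\approx0.273$. The lower bound already holds for the Wasserstein error of an Euler jump to the data, integrated over its starting time. It comes from an inequality at each noise level, which is an equality for isotropic Gaussians. As consequences, one rectification always achieves at least $60\%$ of the cost saving of optimal transport, and on multiscale data no choice of scalar coefficients repairs the jump. For the acceleration of the flow we find the optimal constant: its weighted energy is at least $V/8$, with equality exactly for Gaussian targets.
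\end{abstract}

\section{Introduction}
\label{sec:intro}

Flow matching \citep{lipman,liu,albergo} learns a velocity field from straight segments that join independent samples of noise and data. The trajectories of this field are not straight, which is why sampling takes more than one network evaluation. Methods for few-step generation respond in two ways. Some change the flow, by rectification or by a better coupling \citep{liu,tong}. Others keep the flow and solve a part of it exactly. That part is a scalar linear term in DDIM and DPM-Solver \citep{ddim,dpm}, and a matrix-valued affine field in the AREX sampler of Lin, Lim and Erichson \citep{arex}.

To explain what the affine field removes, \citep{arex} studies the minimal training loss $V$ as a measure of curvature. For Gaussian targets, it computes both $V$ and the error of Euler's method from the covariance spectrum. For other targets it gives only an upper bound on $V$, and it cautions against identifying the two quantities. Indeed, $V$ measures how much the training segments cross, whereas a sampler is affected by how much the trajectories bend. Where the data are locally flat, the segments cross heavily and their velocities average out to a straight flow. It is known that the whole flow cannot be exactly straight \citep{tsimpos}, but this leaves open whether it can be nearly straight for favorable high-dimensional data. This leads to the following question.

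\begin{tcolorbox}[colback=yellow!5,colframe=black!20,boxrule=0.2pt]
\centering
How curved must the flow be for an arbitrary target, and how much of the resulting error can a scalar update avoid?
\end{tcolorbox}

We answer it in terms of the denoising loss as a function of the noise level. The obstacle is that a lower bound on a Wasserstein distance must hold for every coupling, and nothing is known about the target beyond its second moment. Our argument starts from an arbitrary coupling of a clean sample with a denoised one. We then reveal more information to the denoiser, and we use the \emph{same} Brownian motion that drives the denoiser to add noise to the clean sample. This raises their correlation by an amount read off from the loss. When the two noise levels meet, convexity gives the largest possible correlation exactly. The original correlation must therefore have fallen short by the amount gained.

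The paper makes three contributions.
\begin{itemize}[leftmargin=12pt]
\item \textbf{Straightness.} We bound the distributional error of an Euler jump from below at every noise level (Theorem~\ref{thm:jump}). We deduce that non-straightness, training loss and the gap to optimal transport agree up to universal constants (Theorem~\ref{thm:main}). To our knowledge, a dimension-free lower bound of this kind was available only when the flow map is an optimal transport map, as in dimension one.
\item \textbf{Scalar updates.} We extend the lower bound to one-evaluation updates with arbitrary scalar coefficients and nonnegative weight on the data prediction (Theorem~\ref{thm:scalar}). This separates them from the AREX propagator on non-Gaussian targets (Corollary~\ref{cor:sep}).
\item \textbf{Acceleration.} We split the mean squared acceleration exactly into a term fixed by the loss and a square that involves only the AREX residual (Theorem~\ref{thm:acc}). For a given loss, Gaussian targets have the least weighted acceleration energy.
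\end{itemize}

\section{Measures of Curvature}
\label{sec:setting}

Let $X_0\sim p_0=\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent, and let $X_t=(1-t)X_0+tX_1$ have law $p_t$. We assume only that $p_1$ has a finite second moment and is not a point mass. Its mean and covariance are $m_1$ and $\Sigma_1$. The data prediction, noise prediction and velocity field are
\[
\widehat x_1(t,x)=\E[X_1\mid X_t=x],\qquad
\widehat x_0(t,x)=\E[X_0\mid X_t=x],\qquad
v^\star=\widehat x_1-\widehat x_0=\frac{\widehat x_1-x}{1-t}.
\]
As in \citep{arex}, we write $v^\star=v_G+r^\star$, where $v_G$ is the affine velocity field of the target $\mathcal N(m_1,\Sigma_1)$.

\subsection{The loss curve}

Throughout, the time $t$, the amplitude $u$ and the signal-to-noise ratio $s$ are related by
\[
u=\frac{t}{1-t},\qquad s=u^2,\qquad du=\frac{dt}{(1-t)^2}.
\]
The \emph{loss curve} and the \emph{effective dimension} are
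\[
\ell(s)=\E\|X_1-\widehat x_1(t,X_t)\|^2,\qquad n(s)=s\,\ell(s).
\]
Comparison with the best affine estimator gives $\ell(s)<\tr\Sigma_1$ and $n(s)<d$. The minimal flow matching loss is
\begin{equation}
V=\int_0^1\E\|X_1-X_0-v^\star(t,X_t)\|^2\,dt=\int_0^\infty\ell(u^2)\,du\in(0,\infty).
\label{eq:V}
\end{equation}

\subsection{Trajectories and Euler jumps}

Let $(Z_t)_{t\in[0,1]}$ be the flow: a process with absolutely continuous paths such that $\dot Z_t=v^\star(t,Z_t)$ and $Z_t\sim p_t$. It exists under our assumption (App.~\ref{app:prelim}). Its \emph{non-straightness}, as defined in \citep{liu}, is
\[
S=\int_0^1\E\|\dot Z_t-(Z_1-Z_0)\|^2\,dt.
\]
A single Euler step from time $t$ to time $1$ returns $\widehat x_1(t,X_t)$. We measure its error in distribution, at one noise level and in total, by
\[
D(s)=W_2^2\bigl(p_1,\Law(\widehat x_1(t,X_t))\bigr),\qquad
\mathcal E=\int_0^\infty D(u^2)\,du.
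\]
Clearly $D\le\ell$. We will see that $\mathcal E\le S$. Hence a lower bound on $\mathcal E$ is the stronger statement: it shows that the jump is wrong even after the best possible rematching of outputs to data.

\subsection{The transport gap}

The independent coupling exceeds the optimal transport cost by
\begin{equation}
\Delta=\E\|X_1-X_0\|^2-W_2^2(p_0,p_1)=2\max_{G\sim p_0,\ X\sim p_1}\E\langle G,X\rangle,
\label{eq:Delta}
\end{equation}
where the maximum is over couplings. By \eqref{eq:V}, $V$ is the integrated minimum mean-square error (MMSE) of a Gaussian channel. Recent work on this quantity \citep{zadik,kc,immse} has established the following sharp comparison: for every $p_1$ with finite second moment,
\begin{equation}
\frac12\,\Delta\le V\le\frac\pi4\,\Delta.
\label{eq:known}
\end{equation}
The difference $\Delta-V$ is the sum of $S$ and the excess transport cost of the coupling $(Z_0,Z_1)$. So \eqref{eq:known} bounds $S$ from above, but it does not exclude a nearly straight flow with a suboptimal coupling. Our lower bounds on $D$, $\mathcal E$ and $S$ do not use \eqref{eq:known}.

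\section{Theoretical Results}
\label{sec:theory}

We group the results into three principles. All proofs are in App.~\ref{app:proofs}.

\subsection{Principle I: Crossing forces bending}

The following inequality is the core of the paper.

\begin{theorem}[Error of an Euler jump]
\label{thm:jump}
For every target and every $s>0$,
\begin{equation}
D(s)\ \ge\ 2\sup_{b>s}\left(\frac1b\int_s^b\ell(\sigma)^2\,d\sigma\right)^{1/2}-\ell(s).
\label{eq:jump}
\end{equation}
Equality holds for all $s$ when $p_1=\mathcal N(m_1,\lambda I_d)$. In particular, for every target,
\begin{equation}
D(s)\ \ge\ 2\int_s^{2s}\frac{n(\sigma)-n(s)}{\sigma^2}\,d\sigma.
\label{eq:dimension}
\end{equation}
\end{theorem}

By \eqref{eq:dimension}, the jump is inaccurate whenever new dimensions appear just below the current noise level. For example, suppose that $\ell(\sigma)\ge\ell(s)(s/\sigma)^\gamma$ on $[s,2s]$, with $0<\gamma<1$. Then
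\[
\Bigl(\frac{2(1-2^{-\gamma})}{\gamma}-1\Bigr)\ell(s)\le D(s)\le\ell(s),
\]
and the constant on the left is positive. The effective dimension of image denoisers has been observed to scale inversely with the noise standard deviation \citep{mohan}, which corresponds to $\gamma=1/2$.

At noise levels where $n$ is constant, \eqref{eq:dimension} gives nothing. However, $n$ starts from zero, so such a plateau is always preceded by growth. Integrating over the noise level gives our main result.

\begin{theorem}[Non-straightness is equivalent to the training loss]
\label{thm:main}
Let $c_0=2/\sqrt e-1>0.213$. For every target in every dimension,
\begin{equation}
c_0V\ \le\ \mathcal E\ \le\ S\ \le\ V.
\label{eq:main}
\end{equation}
Moreover, the flow achieves a fraction at least $e^{-1/2}>0.606$ of the optimal saving in transport cost:
\begin{equation}
\E\|X_1-X_0\|^2-\E\|Z_1-Z_0\|^2\ \ge\ \frac{2}{\sqrt e}\,V\ \ge\ \frac{\Delta}{\sqrt e}.
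\label{eq:saving}
\end{equation}
Every Gaussian target has $\mathcal E=S=(4/\pi-1)V$.
\end{theorem}

The first inequality in \eqref{eq:main} is the substantial one; the last follows quickly from \eqref{eq:known}. Together they say that the value of a regression problem determines the non-straightness of the ODE within a factor of five. No smoothness, manifold structure or covariance spectrum makes $S$ small compared with $V$.

\subsection{Principle II: Scalar coefficients help only at the extreme scales}

A scalar exponential integrator, or a change of scalar schedule, replaces the Euler jump by another linear combination of $X_t$ and $v^\star(t,X_t)$. Any such combination, with an added constant, has the form $\alpha\widehat x_1+\beta\widehat x_0+c$. We let the coefficients depend on the target and on $t$, and define
\[
D_{\rm sc}(s)=\inf_{\alpha\ge0,\ \beta\in\R,\ c\in\R^d}
W_2^2\Bigl(p_1,\Law\bigl(\alpha\widehat x_1(t,X_t)+\beta\widehat x_0(t,X_t)+c\bigr)\Bigr).
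\]
This quantity vanishes for isotropic Gaussians, so a lower bound must contain correction terms.

\begin{theorem}[Error of the best scalar update]
\label{thm:scalar}
For every target and every $s>0$,
\begin{equation}
D_{\rm sc}(s)\ \ge\ D(s)-\frac{\ell(s)^2}{2\bigl(\tr\Sigma_1-\ell(s)\bigr)}-\frac{2\Delta^2}{d-n(s)}.
\label{eq:scalar}
\end{equation}
\end{theorem}

The two corrections bound the gains from rescaling the prediction and from putting noise back. Both are negligible compared with $\ell(s)$ when $n(s)\le d/2$ and $\Delta^2/d\ll\ell(s)\ll\tr\Sigma_1$. This is the range in which the coarsest structure has been resolved and the finest has not. In this range Theorem~\ref{thm:jump} applies to all these scalar updates, up to $o(\ell(s))$.

\subsection{Principle III: The residual accounts for all excess acceleration}

For short steps, the leading local error of Euler's method is $\frac12h^2\ddot Z_t$. Here we obtain an identity. The norm of a tensor is the Euclidean norm of its entries.

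\begin{theorem}[Affine--residual splitting of the acceleration]
\label{thm:acc}
For every target and every $0<t<1$,
\begin{equation}
\E\|\ddot Z_t\|^2=-\frac{n''(s)}{2(1-t)^6}+\frac{(1-t)^2}{2t^2}\,\E\|\nabla^2r^\star(t,X_t)\|^2.
\label{eq:acc}
\end{equation}
If $p_1$ is log-concave, the second term is at most the first. For every target, as an identity in $[0,\infty]$,
\begin{equation}
\int_0^1t^2(1-t)^2\,\E\|\ddot Z_t\|^2\,dt=\frac V8+\frac12\int_0^1(1-t)^4\,\E\|\nabla^2r^\star(t,X_t)\|^2\,dt.
\label{eq:accint}
\end{equation}
Thus the left side is at least $V/8$, with equality if and only if $p_1$ is Gaussian, possibly degenerate.
\end{theorem}

Non-Gaussian structure therefore cannot cancel the acceleration that the loss predicts. The minimizers are precisely the targets for which $r^\star=0$ and AREX is exact.

\section{Examples}
\label{sec:examples}

\subsection{Power-law spectra: scalar versus matrix-valued propagation}

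Let $\xi_1,\xi_2,\ldots$ be independent copies of a real random variable $\xi$ with mean $0$ and variance $1$, and put $w=W_2(\Law(\xi),\mathcal N(0,1))$. For an orthogonal matrix $Q$, consider
\[
X_1=Q\,(\xi_1,\ \xi_2/2,\ \ldots,\ \xi_d/d)^\top.
\]
The covariance eigenvalues are $\lambda_j=j^{-2}$. The affine propagator of \citep{arex} from time $t$ to time $1$ is
\[
F(1,t)=Q\operatorname{diag}\Bigl(\sqrt{\lambda_j/\bigl((1-t)^2+t^2\lambda_j\bigr)}\Bigr)Q^\top.
\]

\begin{corollary}[Separation]
\label{cor:sep}
Fix $\xi$, and let $s,d\to\infty$ with $\sqrt s\,\log^2d=o(d)$. Then
\[
D_{\rm sc}(s)\ge\frac{c_0(1-w^2/2)-o(1)}{\sqrt s},
\qquad\text{whereas}\qquad
W_2^2\bigl(p_1,\Law(F(1,t)X_t)\bigr)\le\frac{4w}{\sqrt s}.
\]
\end{corollary}

For small $w$, the propagator alone beats the best scalar update by a factor of order at least $1/w$, without evaluating the velocity field. The variable $\xi$ may be discrete, so the target need not be close to a Gaussian in total variation or relative entropy.

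\subsection{Categorical targets: the limits of the main theorem}

Let $S_2$ be the non-straightness when one corner is allowed. That is, $S_2$ is the infimum of $\int_0^1\E\|\dot Z_t-\eta_t\|^2dt$ over deterministic $t_*\in(0,1)$ and processes $\eta$ that are constant in time on $[0,t_*)$ and on $[t_*,1]$.

\begin{proposition}[One corner can carry all the curvature]
\label{prop:simplex}
Let $p_1$ be uniform on the standard basis of $\R^d$. As $d\to\infty$,
\[
\mathcal E\sim S\sim V\sim\sqrt{2\log d},\qquad S_2=o(V).
\]
\end{proposition}

Hence the upper constant in \eqref{eq:main} is optimal, and the lower bound has no target-independent extension to paths with two segments.

\section{Conclusion}

Under the independent coupling, the training loss determines how far the flow is from straight, for all targets and in all dimensions. The bending is visible in the distribution produced by an Euler jump, and scalar coefficients do not remove it at intermediate scales. This supports the case for matrix-valued propagation beyond Gaussian targets.

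We have not determined the best lower constant in Theorem~\ref{thm:main}. It lies between $2/\sqrt e-1\approx0.213$ and $4/\pi-1\approx0.273$, and we conjecture that the Gaussian value is correct, as it is in Theorem~\ref{thm:acc}. Also, Theorem~\ref{thm:scalar} concerns one step started from the exact marginal. It does not cover multistep rules that reuse earlier evaluations.

\appendix
\section*{Appendix}

\section{Related Work}

\paragraph{Straightness of flows}
Liu, Gong and Liu \citep{liu} introduced $S$ and $V$ and showed that one rectification lowers the transport cost by $S+V$. This bounds both quantities from above without comparing them. The Gaussian formula $V=\frac\pi2\tr\Sigma_1^{1/2}$ and the spectral analysis of Euler's method in \citep{arex} are our starting point. Tsimpos, Sharp and Marzouk \citep{tsimpos} prove, under regularity assumptions, that a linear interpolant yields an exactly straight flow only for a deterministic coupling. Pham et al.\ \citep{pham} bound the loss of the \emph{next} rectification by the non-straightness of the current one, assuming a Lipschitz velocity. The flow coupling is in general not optimal \citep{lavenant,hertrich}, so $S$ cannot be computed from $\Delta-V$.

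\paragraph{Integrated MMSE}
Zadik \citep{zadik} related the area under the MMSE curve to the Gaussian width. Khribch and Ch\'erief-Abdellatif \citep{kc} compare it with the maximal correlation in \eqref{eq:Delta}, and \citep{immse} obtains optimal constants on both sides. The paper \citep{kc} also studies the estimator given by optimal transport from the noisy law to $p_1$, and identifies its risk with $\ell+D$ in dimension one. When the flow coupling is optimal, \eqref{eq:known} gives $S=\Delta-V\ge(4/\pi-1)V$, which is sharp. In general, the risk of one particular estimator with law $p_1$ only bounds $\ell+D$ from above.

\paragraph{Distortion and perception}
Blau and Michaeli \citep{blau} showed that requiring an estimator to have law $p_1$ at most doubles the optimal mean squared error. Freirich, Michaeli and Meir \citep{freirich} identified the constrained optimum as $\ell+D$, and bounded it below through covariance matrices. Theorem~\ref{thm:jump} bounds it below through the loss curve. By Theorem~\ref{thm:main}, the constraint multiplies the error integrated against $du$ by at least $2/\sqrt e>1.21$ for every prior.

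\paragraph{Techniques}
We use the innovation process of filtering theory \citep{ls}, which in this setting drives stochastic localization \citep{eldan}. Martingales with a common Brownian motion are a known way to construct couplings, and hence upper bounds on transport costs \citep{emz,cfm}. We use them to extend an arbitrary coupling until its optimal value is known, which gives a lower bound. Theorem~\ref{thm:acc} combines known formulas for derivatives of the MMSE \citep{gwsv,ledoux} with Bochner's identity \citep{bgl}.

\section{Proofs of the Theoretical Results}
\label{app:proofs}

\subsection{Preliminaries}
\label{app:prelim}

\paragraph{The observation process}
Write $X=X_1$. Let $B$ be an independent standard Brownian motion in $\R^d$, and set $Y_s=sX+B_s$. The pair $(X,Y_s)$ has the same law as $(X_1,uX_t/(1-t))$. For $s>0$ define
\[
\Psi_s(y)=\log\int e^{\langle x,y\rangle-s\|x\|^2/2}\,p_1(dx),\qquad \mu_s=\nabla\Psi_s.
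\]
The function $\Psi_s(y)$ is smooth in $(s,y)$ and convex in $y$. Jensen's inequality and maximization over $x$ give
\begin{equation}
\langle m_1,y\rangle-\frac s2\,\E\|X\|^2\le\Psi_s(y)\le\frac{\|y\|^2}{2s}.
\label{eq:growth}
\end{equation}
By Bayes' rule, $\mu_s(Y_s)$ is the conditional mean of $X$ given $Y_s$, and also given $(Y_\sigma)_{\sigma\le s}$. In particular,
\begin{equation}
\widehat x_1(t,x)=\mu_s\bigl(ux/(1-t)\bigr).
\label{eq:change}
\end{equation}
The innovation theorem \citep[Ch.~7]{ls} states that
\begin{equation}
W_s=Y_s-\int_0^s\mu_\sigma(Y_\sigma)\,d\sigma=B_s+\int_0^s\bigl(X-\mu_\sigma(Y_\sigma)\bigr)\,d\sigma
\label{eq:innov}
\end{equation}
is a standard Brownian motion in the filtration of $Y$.

\paragraph{The flow}
The pair $(p_t,v^\star)$ solves the continuity equation. By orthogonality of conditional expectation,
\begin{equation}
\int_0^1\E\|v^\star(t,X_t)\|^2\,dt=\E\|X_1-X_0\|^2-V<\infty.
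\label{eq:energy}
\end{equation}
The superposition principle \citep[Thm.~8.2.1]{ags} therefore gives a process $Z$ with absolutely continuous paths on $[0,1]$, marginals $p_t$, and $\dot Z_t=v^\star(t,Z_t)$. By \eqref{eq:change}, $v^\star$ is smooth on $(0,1)\times\R^d$. Each path is thus smooth on $(0,1)$ and determined by $Z_{1/2}$, so the law of $Z$ is unique. Direct differentiation gives
\begin{equation}
\frac{d}{du}\,\frac{Z_t}{1-t}=\widehat x_1(t,Z_t),\qquad
\frac{d}{dt}\,\widehat x_1(t,Z_t)=(1-t)\ddot Z_t.
\label{eq:flow}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:jump}}

We first prove a version that is linear in the loss curve.

\begin{lemma}
\label{lem:key}
Let $0<s<b$, and let $\omega:[s,b]\to\R$ be deterministic with $\int_s^b\omega(\sigma)^2d\sigma=1/b$. Then
\[
D(s)+\ell(s)\ \ge\ 2\int_s^b\omega(\sigma)\ell(\sigma)\,d\sigma.
\]
\end{lemma}

\begin{proof}
Abbreviate $M_\sigma=\mu_\sigma(Y_\sigma)$.

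\emph{Step 1: realize the optimal coupling.}
Let $U$ be uniform on $[0,1]$ and independent of $(X,B)$. By disintegrating an optimal coupling, we obtain a measurable function $\widetilde X$ of $(M_s,U)$ such that $\widetilde X\sim p_1$ and $\E\|\widetilde X-M_s\|^2=D(s)$. Since $\E\|M_s\|^2=\E\|X\|^2-\ell(s)$,
\begin{equation}
D(s)+\ell(s)=2\bigl(\E\|X\|^2-\E\langle\widetilde X,M_s\rangle\bigr).
\label{eq:step1}
\end{equation}
Let $\mathcal F_\sigma$ be generated by $U$ and $(Y_{\sigma'})_{\sigma'\le\sigma}$. As $U$ is independent of $(X,B)$, we still have $M_\sigma=\E[X\mid\mathcal F_\sigma]$, and $W$ is an $\mathcal F$-Brownian motion.

\emph{Step 2: use the innovations as noise.}
Define
\[
\zeta=\int_s^b\omega(\sigma)\,dW_\sigma,\qquad \widetilde Y=b\,(\widetilde X+\zeta).
\]
The vector $\zeta$ has law $\mathcal N(0,I_d/b)$ and is independent of $\mathcal F_s$, while $\widetilde X$ is $\mathcal F_s$-measurable. Therefore $\widetilde Y$ has the same law as $Y_b$.

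\emph{Step 3: compute the gain in correlation.}
The martingale property gives $\E\langle\widetilde X,M_b\rangle=\E\langle\widetilde X,M_s\rangle$. Since $\zeta$ is $\mathcal F_b$-measurable and $B$ is independent of $X$, \eqref{eq:innov} gives
\[
\E\langle\zeta,M_b\rangle=\E\langle\zeta,X\rangle
=\int_s^b\omega(\sigma)\,\E\langle X-M_\sigma,X\rangle\,d\sigma
=\int_s^b\omega(\sigma)\ell(\sigma)\,d\sigma.
\]
Hence
\begin{equation}
\frac1b\,\E\langle\widetilde Y,M_b\rangle=\E\langle\widetilde X,M_s\rangle+\int_s^b\omega(\sigma)\ell(\sigma)\,d\sigma.
\label{eq:step3}
\end{equation}

\emph{Step 4: bound the final correlation.}
Convexity of $\Psi_b$ gives
\[
\langle\widetilde Y-Y_b,M_b\rangle\le\Psi_b(\widetilde Y)-\Psi_b(Y_b).
\]
The two terms on the right are integrable by \eqref{eq:growth} and have the same law by Step~2. Thus
\[
\E\langle\widetilde Y,M_b\rangle\le\E\langle Y_b,M_b\rangle=\E\langle Y_b,X\rangle=b\,\E\|X\|^2.
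\]
Combining this with \eqref{eq:step3} and \eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Choosing $\omega$ proportional to $\ell$ gives \eqref{eq:jump}. Choosing $b=2s$ and $\omega(\sigma)=1/\sigma$ gives \eqref{eq:dimension}, because $\int_s^{2s}\sigma^{-2}d\sigma=1/(2s)$.

Now let $p_1=\mathcal N(m_1,\lambda I_d)$, and put $a=1/\lambda$ and $\rho=\sqrt{s/(a+s)}$. Then $\ell(\sigma)=d/(a+\sigma)$. The data prediction has law $\mathcal N(m_1,\rho^2\lambda I_d)$, so $D(s)=d\lambda(1-\rho)^2$. For $b=s+\sqrt{s(a+s)}$,
\[
\frac1b\int_s^b\ell(\sigma)^2d\sigma=\frac{d^2(b-s)}{b(a+s)(a+b)}=\frac{\ell(s)^2}{(1+\rho)^2}.
\]
Since $\ell(s)=d\lambda(1-\rho^2)$, this choice of $b$ in \eqref{eq:jump} gives $\ell(s)(1-\rho)/(1+\rho)=D(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: $\mathcal E\ge c_0V$.}
In Lemma~\ref{lem:key}, take $b=es$ and $\omega(\sigma)=(es\sigma)^{-1/2}$, for which $\int_s^{b}\omega^2=1/(es)$. Substituting $\sigma=xs$ gives
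\begin{equation}
D(s)+\ell(s)\ge\frac2{\sqrt e}\int_1^e\frac{\ell(xs)}{\sqrt x}\,dx.
\label{eq:scale}
\end{equation}
By \eqref{eq:V}, $\int_0^\infty\ell(xu^2)\,du=V/\sqrt x$. Setting $s=u^2$ in \eqref{eq:scale} and using Tonelli's theorem,
\[
\mathcal E+V\ge\frac{2V}{\sqrt e}\int_1^e\frac{dx}x=\frac{2V}{\sqrt e}.
\]

\emph{Step 2: $\mathcal E\le S$.}
Let $q_t=(Z_1-Z_t)/(1-t)$. Then
\[
\frac d{dt}\bigl[(1-t)\|q_t\|^2\bigr]=\|q_t-\dot Z_t\|^2-\|\dot Z_t\|^2.
\]
By \eqref{eq:energy}, almost surely $(1-t)\|q_t\|^2\le\int_t^1\|\dot Z\|^2\to0$ as $t\to1$. Also $(1-t)(q_t-\dot Z_t)=Z_1-\widehat x_1(t,Z_t)$. Hence, for $0\le t_0<1$,
\begin{equation}
\int_{t_0}^1\|\dot Z_t-q_{t_0}\|^2dt
=\int_{t_0}^1\|\dot Z_t\|^2dt-(1-t_0)\|q_{t_0}\|^2
=\int_{t_0}^1\frac{\|Z_1-\widehat x_1(t,Z_t)\|^2}{(1-t)^2}\,dt.
\label{eq:hardy}
\end{equation}
Since $Z_1\sim p_1$ and $Z_t\sim p_t$, the last numerator has expectation at least $D(s)$. Taking $t_0=0$ gives $S\ge\mathcal E$.

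\emph{Step 3: the upper bound and the saving.}
By \eqref{eq:energy} and the first equality in \eqref{eq:hardy}, we recover the identity of \citep{liu},
\begin{equation}
V+S=\E\|X_1-X_0\|^2-\E\|Z_1-Z_0\|^2\le\Delta.
\label{eq:budget}
\end{equation}
The inequality holds because $(Z_0,Z_1)$ couples $p_0$ and $p_1$. Now $\Delta\le2V$ from \eqref{eq:known} gives $S\le V$. Together with $V+S\ge2V/\sqrt e$, it also gives \eqref{eq:saving}.

\emph{Step 4: Gaussian targets.}
Let $\lambda_j$ be the eigenvalues of $\Sigma_1$, and define $\theta_j\in[0,\pi/2)$ by $\tan\theta_j=u\sqrt{\lambda_j}$. Then $\ell=\sum_j\lambda_j\cos^2\theta_j$ and $D=\sum_j\lambda_j(1-\sin\theta_j)^2$. Therefore $V=\frac\pi2\tr\Sigma_1^{1/2}$ and
\[
\mathcal E=\tr\Sigma_1^{1/2}\int_0^{\pi/2}\frac{1-\sin\theta}{1+\sin\theta}\,d\theta=\Bigl(2-\frac\pi2\Bigr)\tr\Sigma_1^{1/2}.
\]
As $\Delta=2\tr\Sigma_1^{1/2}$, both inequalities in $\mathcal E\le S\le\Delta-V$ are equalities.
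\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Translating the target changes none of the quantities in \eqref{eq:scalar}, so assume $m_1=0$. Write $\widehat X_i=\widehat x_i(t,X_t)$. These vectors are centered, so the optimal shift is $c=0$. Every coupling of $p_1$ with the law of $\alpha\widehat X_1+\beta\widehat X_0$ is realized by some $\widetilde X\sim p_1$ that is conditionally independent of $(X_0,X_1)$ given $X_t$. Fix such an $\widetilde X$, suppress the argument $s$, and put
\[
k=\tr\Sigma_1-\ell=\E\|\widehat X_1\|^2,\qquad \theta=\frac{\Delta^2}{d-n},\qquad \delta=\alpha-1.
\]
If $\theta>k$, then $\ell^2/(2k)+2\theta\ge2\ell\ge D$, and \eqref{eq:scalar} is trivial. So assume $\theta\le k$.

\emph{The data coefficient.}
Expanding the squares gives the first equality in
\[
\E\|\widetilde X-\alpha\widehat X_1\|^2=\delta^2k-\delta\ell+\alpha\,\E\|\widetilde X-\widehat X_1\|^2\ge D+\delta^2k-|\delta|\ell.
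\]
The inequality uses $\alpha\ge0$, $\E\|\widetilde X-\widehat X_1\|^2\ge D$ and $0\le D\le\ell$.

\emph{The noise coefficient.}
Since $X_0-\widehat X_0=-u(X_1-\widehat X_1)$, we have $\E\|\widehat X_0\|^2=d-n$. By conditional independence, \eqref{eq:Delta} and the symmetry of $p_0$,
\[
|\E\langle\widetilde X,\widehat X_0\rangle|=|\E\langle\widetilde X,X_0\rangle|\le\Delta/2.
\]
The same argument, applied to a fresh posterior sample of $X_1$ given $X_t$, gives $|\E\langle\widehat X_1,\widehat X_0\rangle|\le\Delta/2$. Minimizing over $\beta$ therefore lowers the mean squared error by at most
\[
\frac{(1+\alpha)^2\Delta^2}{4(d-n)}=\frac{(2+\delta)^2\theta}{4}\le2\theta+\frac{\delta^2k}{2}.
\]
Combining the two estimates,
\[
\E\|\widetilde X-\alpha\widehat X_1-\beta\widehat X_0\|^2\ge D-2\theta+\frac{\delta^2k}2-|\delta|\ell\ge D-2\theta-\frac{\ell^2}{2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}

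\begin{proof}
Let $A=\nabla^2\Psi_s$ and $T=\nabla^3\Psi_s$. Inside expectations they are evaluated at $Y_s$. The spatial derivatives of $\Psi_s$ of order at least two are conditional cumulants of $X$ given $Y_s$, and hence of $X-Y_s/s=-B_s/s$. They therefore have moments of every order, locally uniformly in $s>0$. The same is true of $Y_s/s-\mu_s(Y_s)=\E[B_s/s\mid Y_s]$. These bounds make the stochastic integrals below martingales and justify integration by parts with cutoffs.

\emph{Step 1: derivatives of the loss.}
From its definition, $\partial_s\Psi+\frac12\tr A+\frac12\|\mu\|^2=0$. Differentiating in $y$ gives
\begin{equation}
\partial_s\mu+\frac12\sum_j\partial_j^2\mu+A\mu=0,\qquad
\partial_sA+\frac12\sum_j\partial_j^2A+(\mu\cdot\nabla)A=-A^2.
\label{eq:pde}
\end{equation}
Since $dY_s=\mu_s(Y_s)\,ds+dW_s$, It\^o's formula yields $dA=T\,dW_s-A^2ds$. As $\ell=\E\tr A$, we obtain $\ell'=-\E\tr A^2$ and $\ell''=2\E\tr A^3-\E\|T\|^2$. With $R=\E\tr[A^2(I/s-A)]$, this reads
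\begin{equation}
-n''(s)/s=2R+\E\|T\|^2.
\label{eq:npp}
\end{equation}

\emph{Step 2: motion of the data prediction.}
The density of $Y_s$ is proportional to $e^{-\Phi}$, where $\Phi(y)=\|y\|^2/(2s)-\Psi_s(y)$. Let $L=\sum_j\partial_j^2-\nabla\Phi\cdot\nabla$, and set $y_s=uZ_t/(1-t)$. Then $y_s$ has the law of $Y_s$, and \eqref{eq:flow} gives $dy_s/ds=\frac12(y_s/s+\mu_s(y_s))$. By \eqref{eq:pde},
\[
\frac d{ds}\mu_s(y_s)=\partial_s\mu+\frac12A\Bigl(\frac{y_s}s+\mu\Bigr)=-\frac12(L\mu_s)(y_s).
\]
The integrated Bochner identity states that
\[
\E(Lf)^2=\E\|\nabla^2f\|^2+\E\langle\nabla^2\Phi\,\nabla f,\nabla f\rangle.
\]
We apply it to each coordinate of $\mu_s$, with $\nabla^2\Phi=I/s-A$, and then use \eqref{eq:npp}:
\begin{equation}
8\,\E\Bigl\|\frac d{ds}\mu_s(y_s)\Bigr\|^2=2\E\|T\|^2+2R=-\frac{n''(s)}s+\E\|T\|^2.
\label{eq:accs}
\end{equation}
By \eqref{eq:flow}, \eqref{eq:change} and $ds/dt=2t/(1-t)^3$,
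\[
\ddot Z_t=\frac{2t}{(1-t)^4}\,\frac d{ds}\mu_s(y_s),\qquad
\nabla^2r^\star=\nabla^2v^\star=\frac{t^2}{(1-t)^5}\,T.
\]
Substituting these into \eqref{eq:accs} proves \eqref{eq:acc}. If $p_1$ is log-concave, the Brascamp--Lieb variance inequality gives $A\preceq I/s$. Then $R\ge0$, so $\E\|T\|^2\le-n''(s)/s$ by \eqref{eq:npp}.

\emph{Step 3: integration.}
Multiplied by $t^2(1-t)^2dt$, the first term on the right of \eqref{eq:acc} becomes $-\frac14\sqrt s\,n''(s)\,ds$. For $0<a<b$, two integrations by parts give
\[
-\frac14\int_a^b\sqrt s\,n''(s)\,ds=\frac1{16}\int_a^b\frac{\ell(s)}{\sqrt s}\,ds-\frac14\Bigl[\frac{\sqrt s}2\,\ell(s)+s^{3/2}\ell'(s)\Bigr]_a^b.
\]
We have $\sqrt s\,\ell(s)\to0$ both as $s\to0$ and as $s\to\infty$. By the mean value theorem, each interval $[s,2s]$ contains a point at which $|\ell'|\le\ell(s)/s$. The boundary terms thus vanish along suitable sequences $a\to0$ and $b\to\infty$, and the right side tends to $2V/16$. The other two integrands in \eqref{eq:accint} are nonnegative, so monotone convergence proves \eqref{eq:accint}.

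If the last integral in \eqref{eq:accint} vanishes, then $T\equiv0$ for some $s$, because $T$ is continuous and $Y_s$ has a positive density. Then $\Phi$ is quadratic and $Y_s$ is Gaussian. Dividing characteristic functions shows that $X$ is Gaussian. Conversely, Gaussian targets have $r^\star=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}

\begin{proof}
By rotation invariance, take $Q=I$. Let $\ell_\xi$ and $V_\xi$ be the loss curve and the minimal loss of $\xi$. The function $f(x)=x^{-2}\ell_\xi(x^{-2})$ is continuous on $(0,\infty)$, is at most $\min(1,x^{-2})$, and has integral $V_\xi$. By independence of the coordinates, and since $d/\sqrt s\to\infty$,
\[
\sqrt s\,\ell(s)=\frac1{\sqrt s}\sum_{j=1}^df\Bigl(\frac j{\sqrt s}\Bigr)\longrightarrow V_\xi.
\]
Likewise $\sqrt s\,\ell(xs)\to V_\xi/\sqrt x$ for each $x\in[1,e]$. Fatou's lemma in \eqref{eq:scale} gives $\liminf\sqrt s\,D(s)\ge c_0V_\xi$, and $V_\xi\ge1-w^2/2$ by \eqref{eq:known}. Further, $\tr\Sigma_1\ge1$ and $n(s)=o(d)$. Cauchy--Schwarz in each coordinate of \eqref{eq:Delta} gives $\Delta\le2(1+\log d)$. Both corrections in \eqref{eq:scalar} are therefore $o(s^{-1/2})$, which proves the first claim.

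The $j$th coordinate of $F(1,t)X_t$ is $j^{-1}\bigl(\rho_j\xi_j+(1-\rho_j^2)^{1/2}X_{0,j}\bigr)$, where $\rho_j=(1+j^2/s)^{-1/2}$. The law of the variable in parentheses is within $W_2$ distance $\rho_jw$ of $\mathcal N(0,1)$, and hence within $2w$ of $\Law(\xi)$. Its mean squared distance from $\xi_j$ is $2(1-\rho_j)\le j^2/s$. Coupling the coordinates separately,
\[
W_2^2\bigl(p_1,\Law(F(1,t)X_t)\bigr)\le\sum_{j=1}^d\min\Bigl(\frac{4w^2}{j^2},\frac1s\Bigr)\le\int_0^\infty\min\Bigl(\frac{4w^2}{x^2},\frac1s\Bigr)dx=\frac{4w}{\sqrt s}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:simplex}}

\begin{proof}
Let $u_*=\sqrt{2\log d}$, $t_*=u_*/(1+u_*)$ and $k(u)=\E\|\widehat x_1(t,X_t)\|^2=1-\ell(u^2)\in[0,1]$. The I-MMSE formula \citep{gsv} states that $I(X;Y_s)=\frac12\int_0^s\ell$. Since $I(X;Y_s)\le\log d$, we get $\int_0^\infty u\,\ell(u^2)\,du\le u_*^2/2$. Therefore
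\[
0\le\int_0^{u_*}(u_*-u)k(u)\,du\le\int_0^\infty(u_*-u)\bigl(\mathbf 1_{u<u_*}-\ell(u^2)\bigr)\,du\le u_*(u_*-V).
\]
Coupling $G\sim p_0$ with the basis vector of its largest coordinate gives $V\ge\Delta/2\ge\E\max_jG_j\sim u_*$. Hence $V\sim u_*$ and the first integral is $o(u_*^2)$. Splitting it at $(1-\varepsilon)u_*$ and letting $\varepsilon\to0$ shows that
\begin{equation}
\int_0^{u_*}k(u)\,du=o(u_*).
\label{eq:small}
\end{equation}
Since $\|X_1\|=1$, we have $D(u^2)\ge(1-\sqrt{k(u)})^2$. By \eqref{eq:small} and Cauchy--Schwarz, $\int_0^{u_*}D(u^2)\,du\ge(1-o(1))u_*$. With $\mathcal E\le S\le V$, this proves the first claim.

On $[t_*,1]$, take $\eta_t=q_{t_*}$. By \eqref{eq:hardy}, used with $t_0=t_*$ and with $t_0=0$, this interval contributes at most $S-\int_0^{u_*}D(u^2)\,du=o(u_*)$ to $S_2$.

On $[0,t_*)$, take $\eta_t=-Z_0$. With $h(u)=\widehat x_1(t,Z_t)$, \eqref{eq:flow} gives
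\[
\dot Z_t+Z_0=(1+u)h(u)-\int_0^uh,\qquad dt=\frac{du}{(1+u)^2}.
\]
By Hardy's inequality, $u^{-1}\int_0^uh$ has $L^2(0,u_*)$ norm at most twice that of $h$. This interval therefore contributes at most $9\int_0^{u_*}k=o(u_*)$.
\end{proof}

\end{document}
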